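# On the Importance of Sampling Layers: Training a Depth-$L$ Composition with $\sqrt L$ Layer Evaluations per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation evaluates all $L$ layers of a model to produce one gradient. Stochastic depth and truncated backpropagation skip layers, but their gradients are biased. In this paper, we ask whether a cost per step that is linear in the depth is necessary for finding a stationary point, and we show that it is not. Our algorithm keeps a historical embedding and a historical gradient at every layer, corrects both on $O(\sqrt L)$ sampled layers, and replaces the other layers by stored linear maps. For any smooth composition whose Jacobians do not explode, it finds an $\varepsilon$-stationary point with $O(L+\sqrt L\,\varepsilon^{-2}+L\varepsilon^{-1})$ layer evaluations, against $O(L\varepsilon^{-2})$ for gradient descent. We prove that this is optimal for $\varepsilon=O(L^{-1/2})$, and that no algorithm attains $O(\sqrt L)$ evaluations per step beyond that range. For residual networks, the algorithm needs only vector–Jacobian products, and we determine the complexity at every accuracy: it is $\Theta(L+\sqrt L\,\varepsilon^{-2})$ for randomized algorithms and $\Theta(L\varepsilon^{-2})$ for deterministic ones.

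## 1 Introduction

Many objectives are computed by a long chain of simple maps. Examples include recurrent networks on long sequences, weight-tied residual networks, neural differential equations, and parameter estimation in dynamical systems. Their gradients are obtained by backpropagation, which visits each of the $L$ layers. Gradient descent therefore spends $O(L\varepsilon^{-2})$ layer evaluations to find a point with gradient norm at most $\varepsilon$.

When the objective is a *sum* of $L$ terms, variance reduction lowers the cost per step to $\sqrt L$ [8]. A *composition* seems to offer no such opportunity, since the input of a layer is unknown until all earlier layers have been evaluated. Practical methods skip layers anyway [10, 18] and accept a biased gradient.

Cong, Ramezani and Mahdavi [6] met a related obstacle in graph convolutional networks (GCNs), where neighbors are sampled inside nonlinear layers. Their *doubly variance reduction* uses historical embeddings and historical layerwise gradients as recursive control variates, and takes an exact snapshot when these become stale. Their algorithm samples within each layer and still visits every layer.

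In this paper, we use their idea to sample the layers themselves. This raises two difficulties. A skipped layer must still pass changes on to its successor, and each correction depends on the sampling errors of all earlier layers. We handle the first by sampling only the deviation of each layer from a stored linear map. We handle the second by sampling in causal order, so that the errors form a martingale jointly in depth and in time.

**Contributions.**

- We give an algorithm, `SD++`, whose leading cost is $O(\sqrt L)$ layer evaluations per step. It requires neither residual connections nor decay of long-range dependence (Theorem 1). To our knowledge, no earlier guarantee for this class is sublinear in $L$.
- For residual chains, we obtain this cost at every accuracy, using only the operations of ordinary backpropagation (Theorem 2).
- We prove that $\sqrt L$ is optimal, that randomization is necessary, and that the range of accuracies in which Theorem 1 attains $\sqrt L$ cannot be enlarged (Theorem 3).

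**Organization.** Section 2 reviews related works and Section 3 states the problem. Sections 4 and 5 develop the forward and backward estimators and give the convergence rates. Section 6 presents the lower bounds and Section 7 concludes. All proofs are in the appendix.

## 2 Related works

**Training with skipped layers.** Stochastic depth [10] optimizes a different objective, and truncated backpropagation [18] discards long-range dependence. The bias of truncation can be controlled when gradients decay geometrically [1]. Randomized telescopes [3] give horizon-independent rates under a decay assumption. Unbiased truncation [15] and randomized differentiation [13] randomize the backward computation but retain the forward pass. Layer-parallel methods [9, 16] reduce parallel time while doing at least linear work per step. Our tree of Jacobian products is the structure behind the scan in [16].

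**Variance reduction and composite optimization.** Recursive estimators originate with SARAH [12] and SPIDER [8]. Historical embeddings were used as control variates for GCNs in [5]. From [6] we take the two coupled recursions, the staleness test, and the absorption of the error into the descent inequality. Linearizing an inner map at a snapshot appears in [20]. Multi-level compositional methods [19] sample within each level, and query every level in every iteration. Kong, Zhang and Yuan [11] study SGD with perturbed forward and backward passes.

**Lower bounds.** We use the random rotations of [4, 17] and gates like those of [2]. For finite sums of individually smooth terms, deterministic algorithms gain nothing from the sum structure [7]. Peng, Tang and Jia [14] proved the optimal randomized bound by spreading each hidden direction over all terms. Our first construction adapts these arguments so that the terms are also Lipschitz, which a residual chain requires. Our second construction hides information in the forward pass.

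## 3 Problem formulation

A *chain* consists of differentiable layers $G_1,\dots,G_L$ between Euclidean spaces, where $G_L$ is real-valued. The embeddings and the objective are
$$z_0(x)=x,\qquad z_l(x)=G_l(z_{l-1}(x)),\qquad F(x)=z_L(x).$$
An embedding may carry the parameters and a running loss, so this covers shared weights and per-step losses. We assume $F(x_0)-\inf F\le\Delta$. One *layer evaluation* returns $G_l(z)$ and the Jacobian $\nabla G_l(z)$ for a chosen $l$ and $z$. Matrix norms are operator norms.

Let $J_{l,k}(x)=\nabla G_l(z_{l-1}(x))\cdots\nabla G_{k+1}(z_k(x))$, with $J_{k,k}=I$. The layerwise gradients are $p_l(x)=J_{L,l}(x)^\top$, so $p_L=1$ and $p_0=\nabla F$.

**Assumption 1.** Each $\nabla G_l$ is $\beta_l$-Lipschitz, with $\beta_l>0$. We write $\beta=\sum_l\beta_l$.

**Assumption 2.** We have $\|J_{l,k}(x)\|\le\Gamma$ for all $x$ and all $k\le l$.

If every layer is Lipschitz, as is usual in multi-level optimization [19], then rescaling the embeddings gives $\Gamma=1$.

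Choose positive constants $u_l\le\Gamma$ and $\nu_l\le\Gamma\beta_l$ such that, for every $x$, we have $\|J_{l-1,0}(x)\|\le u_l$ and the function $z\mapsto\langle p_l(x),G_l(z)\rangle$ has a $\nu_l$-Lipschitz gradient. Define
$$S=\sum_l u_l^2\nu_l\ \le\ \Lambda=\Gamma^3\beta .$$
The choice $S=\Lambda$ is always available. The function $F$ is $S$-smooth, by the telescoping identity
$$\nabla F(x')-\nabla F(x)=\sum_l J_{l-1,0}(x')^\top\big[\nabla G_l(z_{l-1}(x'))-\nabla G_l(z_{l-1}(x))\big]^\top p_l(x).$$
Gradient descent thus needs $O(LS\Delta/\varepsilon^2)$ evaluations.

We call a chain *$(a,b)$-residual* if it has the following form.

- $G_1(x)=(x,h_0)$ appends a fixed initial state.
- $G_l(z)=z+f_l(z)/L$ for $1<l<L$, where $f_l$ is $a$-Lipschitz and has a $b$-Lipschitz Jacobian.
- $G_L$ is $1$-Lipschitz and has a $b$-Lipschitz gradient.

Such a chain satisfies the assumptions with $\Gamma=e^a$ and $\beta=2b$. No regularity in $l$ is assumed.

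## 4 Layer sampling with zeroth-order variance reduction

Unbiased reweighting of layers does not suffice. Suppose the exact output is $x$ and the sampled output is $\Omega x$, where $\Omega$ has mean $1$ and variance $v$. Then $\mathbb E(\Omega x-1)^2$ is minimized at $1/(1+v)$ rather than at $1$. This is the analogue of the residual error identified in [6]. We therefore sample only *changes* of the embeddings.

**Causal sampling.** Let $B=\lceil\sqrt L\rceil$, and let $q$ be a positive probability vector on the layers. For each pass, toss independent coins $\xi_l\in\{0,1\}$ with means $\mu_l=\min\{1,Bq_l\}$. Taking the layers in the order of the pass, set
$$\omega_l=\begin{cases}\xi_l/\mu_l,&\text{if fewer than }2B\text{ earlier coins equal }1,\\ 1,&\text{otherwise.}\end{cases}\tag{1}$$
The second case bounds the total weight on every sample path without introducing bias.

**Forward recursion.** At a snapshot step we compute all $z_l$ and $p_l$ exactly and fix reference matrices $A_l$. Write $R_l(z)=G_l(z)-A_lz$. At a regular step $t$, set $z_0^t=x_t$ and
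$$z_l^t=z_l^{t-1}+A_l(z_{l-1}^t-z_{l-1}^{t-1})+\omega_lX_l^t,\qquad X_l^t=R_l(z_{l-1}^t)-R_l(z_{l-1}^{t-1}).\tag{2}$$
Only layers with $\omega_l\ne0$ are evaluated. The embeddings are stored implicitly, so the other layers are not visited (Appendix A).

## 5 `SD++`: doubly variance reduction

We treat the layerwise gradients in the same way. Let $P$ bound all $\|p_l(x)\|$, let $\Pi$ be the projection onto the ball of radius $P$, and put $H_l(z,p)=\nabla R_l(z)^\top\Pi(p)$. Draw fresh weights $\omega'$ by (1) in reverse order. Set $p_L^t=1$ and
$$p_{l-1}^t=p_{l-1}^{t-1}+A_l^\top(p_l^t-p_l^{t-1})+\omega'_lY_l^t,\qquad Y_l^t=H_l(z_{l-1}^t,p_l^t)-H_l(z_{l-1}^{t-1},p_l^{t-1}).\tag{3}$$

> **Algorithm 1** `SD++`: stochastic depth with doubly variance reduction
>
> **Input:** $x_0$, learning rate $\eta$, staleness radius $r$, number of steps $T$.
>
> For $t=0,\dots,T-1$:
> 1. Take a *snapshot step* if $t=0$, if the last snapshot is $B$ steps old, or if the path from that snapshot to $x_t$ is longer than $r$. In this case set $z_l^t=z_l(x_t)$ and $p_l^t=p_l(x_t)$, and choose the $A_l$.
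> 2. Otherwise take a *regular step*: apply (2) and then (3).
> 3. Set $x_{t+1}=x_t-\eta p_0^t$.
>
> **Output:** $\hat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.

**Theorem 1 (Convergence of `SD++`).** *Suppose Assumptions 1 and 2 hold. Let $A_l$ be the Jacobian of layer $l$ at the latest snapshot, and set*
$$q_l=\frac{\beta_l}{2\beta}+\frac{u_l^2\nu_l}{2S},\qquad P=\Gamma,\qquad r=\frac{S\Gamma}{41\Lambda^2},\qquad \eta=\frac cS,\qquad T=\Big\lceil\frac{2\Delta}{\eta\varepsilon^2}\Big\rceil,$$
*where $c$ is a small universal constant. Then $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$, and the expected number of layer evaluations is*
$$O\Big(L+\frac{\sqrt L\,S\Delta}{\varepsilon^2}+\frac{L\Lambda^2\Delta}{S\Gamma\varepsilon}\Big).$$

The proof is in Appendix B. The number of steps matches that of gradient descent up to a constant. For $S=\Lambda$, the last term is dominated once $\varepsilon\le\Gamma/\sqrt L$.

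In a residual chain, the identity is a good reference map everywhere. The staleness radius and the stored Jacobians are then unnecessary.

**Theorem 2 (Convergence on residual chains).** *On an $(a,b)$-residual chain, take $A_1x=(x,0)$, $A_L=0$, and $A_l=I$ otherwise. Set $q_L=1/2$, $q_l=1/(2L-2)$ for $l<L$, $P=e^a$ and $r=\infty$. With a suitable $\eta=e^{-O(1+a)}/b$ and $T$ as above, we have $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ after an expected*
$$O\big(L+e^{O(1+a)}\sqrt L\,b\Delta/\varepsilon^2\big)$$
*evaluations. Each evaluation needs only a value and a vector–Jacobian product.*

The proof is in Appendix C.

**Scalability of `SD++`.** Suppose all embeddings have dimension at most $d$. In Theorem 1, the additional arithmetic is $O(Ld^3)$ per snapshot and $O(d^2\log L)$ per sampled layer. In Theorem 2, it is $O(Ld)$ and $O(d\log L)$, with $O(Ld)$ memory. At fixed width, the saving in $L$ therefore also holds for running time, up to a logarithm.

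**Scope of the comparison.** We compare guarantees stated with the same chain-rule constant $S$. A particular $F$ can be much smoother than $S$ indicates, for example when the layers act on disjoint parameters. Gradient descent tuned to that smaller constant may then be preferable.

## 6 Lower bounds

Let $\mathcal R$ be the class of $(1,b)$-residual chains with initial gap at most $\Delta$. Let $\mathcal G\supset\mathcal R$ be the class of all chains with $\Gamma=3$, $\beta=2b$ and the same gap. Dimensions are unrestricted. An algorithm may evaluate any layer at any input, adaptively.

**Theorem 3 (Lower bounds).** *There is a universal $c>0$ such that the following holds for $L\ge6$, $b\Delta\le1$ and $\varepsilon\le c\sqrt{b\Delta}$. Consider algorithms that return a point with $\|\nabla F\|\le\varepsilon$ with probability at least $1/2$.*

1. *On $\mathcal R$, deterministic algorithms need $cL\,b\Delta/\varepsilon^2$ evaluations.*
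2. *On $\mathcal R$, randomized algorithms need $c(L+\sqrt L\,b\Delta/\varepsilon^2)$ evaluations.*
3. *On $\mathcal G$, randomized algorithms also need $cL^{3/4}b\Delta/\varepsilon^{3/2}$ evaluations.*

The proof is in Appendix D. By Markov's inequality, Theorems 1 and 2 give fixed-budget algorithms with this success probability, at the cost of a constant factor.

Part 1 shows that gradient descent with backpropagation is an optimal deterministic algorithm. Part 2 shows that `SD++` is optimal on $\mathcal R$ throughout the stated range, and on $\mathcal G$ when $\varepsilon=O(L^{-1/2})$. The bound in part 3 exceeds $\sqrt L\,b\Delta/\varepsilon^2$ by a factor of order $(\varepsilon\sqrt L)^{1/2}$, so $O(\sqrt L)$ evaluations per step are unattainable on $\mathcal G$ when $\varepsilon\gg L^{-1/2}$.

## 7 Conclusion

We have shown that a smooth depth-$L$ composition can be trained to high accuracy with $\Theta(\sqrt L)$ layer evaluations per step, the same cost as for a sum of $L$ terms. For residual chains, our bounds match at every accuracy. One regime remains open. For general chains with $\varepsilon\gg L^{-1/2}$, the additional cost lies between $L^{3/4}\varepsilon^{-3/2}$ and $L\varepsilon^{-1}$, and we do not determine its order.

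---

## Appendix A. Detailed algorithm

Write $A_{l,k}=A_l\cdots A_{k+1}$, with $A_{k,k}=I$. Let $\bar x,\bar z_l,\bar p_l$ be the values at the latest snapshot. Unrolling (2) and (3) gives
$$z_l^t=\bar z_l+A_{l,0}(x_t-\bar x)+\sum_{k\le l}A_{l,k}c_k,\qquad p_l^t=\bar p_l+\sum_{k>l}A_{k-1,l}^\top c_k'.$$
Here $c_k$ and $c'_k$ are the sums of $\omega_kX_k$ and $\omega'_kY_k$ since the snapshot.

At each snapshot, build a balanced binary tree over the layers. The node for an interval $[i,j]$ stores
$$A_{j,i-1},\qquad \sum_{k=i}^jA_{j,k}c_k,\qquad \sum_{k=i}^jA_{k-1,i-1}^\top c'_k.$$
Changing one $c_k$ or $c'_k$, or reading one $z_l$ or $p_l$, takes $O(\log L)$ matrix–vector products. In Theorem 2, these reduce to vector additions.

A regular step first draws both sets of weights and reads the old values that it needs. It then processes the selected layers in order, with two evaluations each. To draw the coins, list the at most $B$ layers with $\mu_l=1$ separately. Among the other layers, locate each successive success by binary search in the prefix sums of $-\log(1-\mu_l)$.

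## Appendix B. Proof of Theorem 1

### B.1 Notations

An *epoch* is a snapshot step together with the regular steps that follow it. Let $s_t=\|x_t-x_{t-1}\|$, with $s_t=0$ for $t\le0$. Put
$$W_t=\frac1B\sum_{i=0}^{B-1}\mathbb E s_{t-i}^2,\qquad \delta z_l=z_l^t-z_l^{t-1},\qquad\delta p_l=p_l^t-p_l^{t-1}.$$
To cover Theorem 2 as well, we work under two conditions with parameters $\gamma$ and $\kappa$.

- **(C1)** $\|A_{l,k}\|\le\gamma$, $\|p_l(x)\|\le P$ and $\beta_l\le2\beta q_l$.
- **(C2)** In each epoch, $\|\nabla R_l\|\le\kappa q_l/\gamma$ on a convex set $Z_l$ that contains every $z_{l-1}^t$ and $z_{l-1}(x_t)$ of the epoch.

Let $\Lambda_0=\gamma^2P\beta$. In this appendix, $C$ denotes quantities bounded by $e^{O(1+\kappa)}$. For $z,z'\in Z_l$, the conditions give
$$\|H_l(z,p)-H_l(z',p')\|\le q_l\Big(\frac\kappa\gamma\|p-p'\|+2\beta P\|z-z'\|\Big).\tag{4}$$
We use the discrete Grönwall inequality, in either order of the indices: if nonnegative numbers satisfy $y_l\le\alpha+\sum_{k\le l}m_ky_{k-1}$, then $y_l\le\alpha\exp(\sum_km_k)$.

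### B.2 Supporting lemmas

**Lemma 1 (Weights).** *Given the earlier coins, $\omega_l$ has mean $1$ and variance at most $1/(Bq_l)$. Moreover, $\sum_l\omega_lq_l\le3$ always, and the expected number of nonzero weights is at most $2B$.*

*Proof.* The first claim follows from (1). At most $2B$ layers are selected under the first case of (1), and each has $\omega_lq_l\le 1/B+q_l$. Every other layer has $\omega_lq_l\le q_l$. This proves the second claim.

The sum of the coins has mean and variance at most $B$. By Chebyshev's inequality, it reaches $2B$ with probability at most $1/B$. The expected count is therefore at most $B+L/B\le2B$. ∎

**Lemma 2 (Increments).** *Under (C1) and (C2), every regular step satisfies*
$$\|\delta z_l\|\le\gamma e^{3\kappa}s_t,\qquad\|\delta z_l-A_{l,0}\delta z_0\|\le C\kappa\gamma s_t,\qquad\|\delta p_l\|\le C\Lambda_0s_t,$$
$$\|X_l^t\|\le C\kappa q_ls_t,\qquad\|Y_l^t\|\le Cq_l\Lambda_0s_t/\gamma.$$

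*Proof.* By (2), $\delta z_l=A_{l,0}\delta z_0+\sum_{k\le l}A_{l,k}\omega_kX_k^t$. Hence
$$\|\delta z_l-A_{l,0}\delta z_0\|\le\kappa\sum_{k\le l}\omega_kq_k\|\delta z_{k-1}\|.$$
Grönwall's inequality and Lemma 1 give the first bound. The second bound and the bound on $X_l^t$ follow. Note that the first bound uses (C2) only for layers $1,\dots,l$.

By (3), $\delta p_l=\sum_{k>l}A_{k-1,l}^\top\omega'_kY_k^t$. Then (4) gives
$$\|\delta p_l\|\le6e^{3\kappa}\Lambda_0s_t+\kappa\sum_{k>l}\omega_k'q_k\|\delta p_k\|.$$
Grönwall's inequality bounds $\delta p_l$, and (4) then bounds $Y_l^t$. ∎

**Lemma 3 (Accumulated noise).** *Let $M^t=0$ at snapshot steps, and let $M^t=M^{t-1}+\sum_k(\omega_k-1)v_k^t$ at regular steps. Suppose that $v_k^t$ is determined before coin $k$ of the pass, and that $\|v_k^t\|\le\alpha q_ks_t$. Then $\mathbb E\|M^t\|^2\le\alpha^2W_t$. The same holds with $\omega'$.*

*Proof.* By Lemma 1, the summands are martingale differences. Given the past of step $t$, their sum has mean zero and second moment at most $\alpha^2s_t^2/B$.

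Let $\sigma(t)$ be the last snapshot time up to $t$. It is determined before the coins of step $t$. For $j<t$, the event $\sigma(t)=j$ implies $\sigma(t-1)=j$. Therefore
$$\mathbb E\big[\|M^t\|^2\mathbf 1_{\sigma(t)=j}\big]\le\mathbb E\big[\|M^{t-1}\|^2\mathbf 1_{\sigma(t-1)=j}\big]+\frac{\alpha^2}B\mathbb E\big[s_t^2\mathbf 1_{\sigma(t)=j}\big].$$
Iterate this down to time $j$ and sum over $t-B<j<t$. For each $\tau$, the events $\sigma(\tau)=j$ are disjoint in $j$, which gives the claim. ∎

**Lemma 4 (Zeroth- and first-order errors).** *Under (C1) and (C2),*
$$\mathbb E\|z_l^t-z_l(x_t)\|^2\le C\kappa^2\gamma^2W_t,\qquad\mathbb E\|p_l^t-p_l(x_t)\|^2\le C\Lambda_0^2W_t.$$

*Proof.* Let $E_l$ and $E'_l$ be the square roots of the two left-hand sides.

The defect $e_l^t=z_l^t-G_l(z_{l-1}^t)$ vanishes at a snapshot. By (2), it changes by $(\omega_l-1)X_l^t$ at a regular step. Subtracting the exact recursion and unrolling gives
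$$z_l^t-z_l(x_t)=\sum_{k\le l}A_{l,k}e_k^t+\sum_{k\le l}A_{l,k}\big[R_k(z_{k-1}^t)-R_k(z_{k-1}(x_t))\big].$$
The matrices are fixed within an epoch, and $X_k^t$ depends only on earlier coins. Lemma 3 thus applies to the first sum with $\alpha=C\kappa\gamma$. Minkowski's inequality yields
$$E_l\le C\kappa\gamma\sqrt{W_t}+\kappa\sum_{k\le l}q_kE_{k-1},$$
and Grönwall's inequality proves the first claim.

The exact gradients satisfy $p_{l-1}=A_l^\top p_l+H_l(z_{l-1},p_l)$, because $\Pi$ fixes them. The defect
$$\tilde e_l^t=p_{l-1}^t-A_l^\top p_l^t-H_l(z_{l-1}^t,p_l^t)$$
vanishes at a snapshot and changes by $(\omega'_l-1)Y_l^t$ at a regular step. Put $N_l^t=\sum_{k>l}A_{k-1,l}^\top\tilde e_k^t$. Unrolling as before, and using (4) with the first claim, we obtain
$$E'_l\le(\mathbb E\|N_l^t\|^2)^{1/2}+\kappa\sum_{k>l}q_kE'_k+C\kappa\Lambda_0\sqrt{W_t}.\tag{5}$$
Within step $t$, the vector $Y_k^t$ depends only on the forward coins and on the backward coins of layers above $k$. Lemma 3 applies to $N_l^t$ with $\alpha=C\Lambda_0$. Grönwall's inequality completes the proof. ∎

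We now specialize to Theorem 1. Take $\gamma=\Gamma$ and $\kappa=S/\Lambda\le1$. Then $\Lambda_0=\Lambda$, $r=\kappa/(41\beta\Gamma^2)$, and $C$ is universal.

**Lemma 5 (Mean-square error).** *With the parameters of Theorem 1, (C1) and (C2) hold, and $\mathbb E\|p_0^t-\nabla F(x_t)\|^2\le CS^2W_t$.*

*Proof.* Condition (C1) is immediate. Let $Z_l$ be the ball of radius $e^3\Gamma r$ around $\bar z_{l-1}$. On this ball, $\|\nabla R_l\|\le\beta_le^3\Gamma r\le\kappa q_l/\Gamma$, since $2e^3<41$.

The path within an epoch has length at most $r$, and $z_{l-1}(\cdot)$ is $\Gamma$-Lipschitz. So the exact embeddings lie in these balls. For the stored embeddings, use induction on $l$, starting from $z_0^t=x_t$. If the inputs of layers $1,\dots,l$ stay in their balls, the first bound of Lemma 2 holds for $\delta z_l$ throughout the epoch. Summing it gives $z_l^t\in Z_{l+1}$. This proves (C2).

Summing the bound on $\delta p_l$ gives $\|p_l^t-\bar p_l\|\le C\Lambda r\le C\kappa\Gamma$. With $D_k=\nabla G_k(z_{k-1}^t)-\nabla G_k(z_{k-1}^{t-1})$, write
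$$Y_k^t=\nabla R_k(z_{k-1}^t)^\top(\Pi p_k^t-\Pi p_k^{t-1})+D_k^\top(\Pi p_k^{t-1}-\bar p_k)+D_k^\top\bar p_k .$$
Multiply by $A_{k-1,0}^\top$, whose norm is at most $u_k\le\Gamma$. By Lemma 2, each of the first two terms then has norm at most $C\kappa\Lambda q_ks_t$. The third has norm at most
$$u_k\nu_k(u_k+C\kappa\Gamma)s_t\le(2S+C\kappa\Lambda)q_ks_t.$$
Since $\kappa\Lambda=S$, Lemma 3 applies to $N_0^t$ with $\alpha=CS$. Substituting this and Lemma 4 into (5) at $l=0$ proves the claim. ∎

### B.3 Remaining steps toward Theorem 1

By smoothness,
$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\frac\eta2(1-\eta S)\|p_0^t\|^2+\frac\eta2\|p_0^t-\nabla F(x_t)\|^2 .$$
We have $\sum_tW_t\le\eta^2\sum_t\mathbb E\|p_0^t\|^2$. Choose $c$ so that $\eta S+CS^2\eta^2\le1/2$. Summing over $t$ and applying Lemma 5 gives
$$\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2+\frac12\sum_{t<T}\mathbb E\|p_0^t\|^2\le\frac{2\Delta}\eta.\tag{6}$$
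This proves the accuracy claim.

If $T=1$, the cost is $O(L)$. Otherwise $T\le4\Delta/(\eta\varepsilon^2)$. By (6) and the Cauchy–Schwarz inequality, the expected total path length is at most $2\sqrt{\eta T\Delta}\le4\Delta/\varepsilon$. The expected number of snapshots is therefore at most $1+T/B+4\Delta/(r\varepsilon)$. A snapshot costs $O(L)$ evaluations, and by Lemma 1 a regular step costs at most $8B$ in expectation. Adding these costs proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Condition (C1) holds with $\gamma=1$, $P=e^a$ and $\beta=2b$. We have $\nabla R_1=0$, $\|\nabla R_L\|\le1$, and $\|\nabla R_l\|\le a/L$ for the other layers. Thus (C2) holds on the whole space with $\kappa=2(1+a)$.

Lemma 4 gives $\mathbb E\|p_0^t-\nabla F(x_t)\|^2\le e^{O(1+a)}b^2W_t$, and $F$ is $2e^{3a}b$-smooth. Hence (6) holds for a suitable $\eta=e^{-O(1+a)}/b$. There are at most $1+T/B$ snapshots, which gives the stated cost. The snapshots and (3) use Jacobians only through products with vectors. ∎

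## Appendix D. Proof of Theorem 3

### D.1 Notations and a supporting lemma

Here $C$ and $O(\cdot)$ hide universal constants. Let $n=L-2$ and $x_0=0$. Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For a radius $\varrho\ge1$, define
$$\chi(x)=\big(1-\theta(\|x\|/(4\varrho))\big)x,\qquad Q(x)=\int_0^{\|x\|}\min\{s,\varrho\}\,ds.$$
The map $\chi$ is the identity for $\|x\|\le\varrho$ and satisfies $\|\chi(x)\|\le\min\{\|x\|,2\varrho\}$. Its first and second derivatives are $O(1)$ and $O(1/\varrho)$.

**Lemma 6 (Hidden columns).** *Let $U$ be a uniformly random $N\times K$ matrix with orthonormal columns. A procedure adaptively reveals columns and names at most $\bar n$ points of norm at most $2\varrho$, using only the revealed columns and independent randomness. Fix $\tau>0$. If $N$ is large enough, then with probability at least $0.99$, every point has a projection of norm less than $\tau$ onto the columns that were unrevealed when it was named.*

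*Proof.* Given the past, the unrevealed columns form a uniformly random frame orthogonal to the revealed ones. Each squared projection has mean at most $4\varrho^2K/(N-K)$. Apply Markov's inequality and a union bound. ∎

### D.2 Hiding information in the backward pass

Let $w=(w_1,\dots,w_m)\in(\mathbb R^k)^m$, $\mathbf u=k^{-1/2}(1,\dots,1)$ and $d_t=\|w_t-\mathbf u\|$. Set $\alpha_0=1$ and
$$\alpha_t=1-\theta(2d_t),\qquad g_t=\theta(\alpha_{t-1})\Big(1-\theta\big(2\textstyle\sum_{s\ge t}\alpha_s\big)\Big).$$
We fix two more smooth functions.

- The function $\zeta$ is nonincreasing, equals $1$ on $[0,1/16]$ and $0$ on $[1/2,\infty)$, and has $\zeta'\le-1$ on $[1/8,1/4]$.
- The function $h$ is compactly supported, satisfies $h(s)=s$ on $[-2,2]$, and has $|h'|\le1$.

Take a large constant $M$ and $\varrho=C(M\sqrt m+\sqrt k)$. For $U$ with $km$ orthonormal columns and $w=U^\top\chi(x)$, define
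$$\varphi_j(x)=\frac1{\sqrt k}\Big(Q(x)-M\sum_t\zeta(d_t)\Big)-\sum_tg_t\,h(w_{t,j}),\qquad\bar\varphi=\frac1k\sum_{j=1}^k\varphi_j.$$

**Lemma 7.** *Each $\varphi_j$ is $O(1)$-smooth and $O(1+\sqrt{m/k})$-Lipschitz. We have $\bar\varphi(0)-\inf\bar\varphi=O(m/\sqrt k)$. If $d_m>1/2$, then $\|\nabla\bar\varphi(x)\|\ge1/(4\sqrt k)$.*

*Proof.* The $\alpha_t$ are nonnegative functions of separate blocks with bounded Hessians, so $\|\nabla\alpha_t\|^2\le C\alpha_t$. It follows that $g_t$ has bounded first and second derivatives. If $g_t>0$, then $\alpha_{t-1}>1/4>\sum_{s\ge t}\alpha_s$. Thus at most one $g_t$ is nonzero at any point. This gives the derivative bounds, which extend to the boundaries of the supports by continuity. Composition with $\chi$ changes them by a constant factor.

Put $\bar h_t=k^{-1/2}\sum_jh(w_{t,j})$. Then $|\bar h_t|\le\min\{\|w_t\|,C\sqrt k\}$, $\|\nabla\bar h_t\|\le1$, and
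$$\sqrt k\,\bar\varphi=Q-M\sum_t\zeta(d_t)-\sum_tg_t\bar h_t\ \ge\ Q(x)-Mm-\|x\|.$$
Since $\bar\varphi(0)=0$, the gap bound follows.

Suppose that $d_m>1/2$ and $\sqrt k\|\nabla\bar\varphi(x)\|<1/4$. For $\|x\|\ge\varrho$, the gradient of $Q$ dominates the other terms, so $\|x\|<\varrho$. Block $t$ of $\sqrt k\,U^\top\nabla\bar\varphi$ is then
$$w_t-M\zeta'(d_t)\frac{w_t-\mathbf u}{d_t}-g_t\nabla\bar h_t-\sum_s\bar h_s\nabla_{w_t}g_s.\tag{7}$$
If $\|w_t\|>3/2$, the second and fourth terms vanish, and (7) has norm above $1/2$. So $\|w_t\|\le3/2$ for all $t$. Hence $\nabla\bar h_t=\mathbf u$, and all terms except the second are $O(1)$, independently of $M$.

For large $M$, this excludes $d_t\in[1/8,1/4]$. Each $\alpha_t$ is therefore locally constant, with value $0$ or $1$. Let $t-1$ be the last index with $\alpha_{t-1}=1$. Then $t\le m$ and $g_t=1$. So (7) equals $(1-M\zeta'(d_t)/d_t)(w_t-\mathbf u)$, which has norm at least $d_t>1/4$. This is a contradiction. ∎

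**The chain.** Take $G_1(x)=(x,0)$, $G_L(x,s)=s$, and
$$G_{j+1}(x,s)=\big(x,\ s+c_1b\rho^2\varphi_j(x/\rho)/L\big),\qquad j=1,\dots,n,$$
where
$$\rho=\frac{16\sqrt k\,\varepsilon}{c_1b},\qquad m=\Big\lfloor\frac{c_2b\Delta}{\sqrt k\,\varepsilon^2}\Big\rfloor .$$
We use $k=n$, or $k=1$ with the $n$ variants of $\varphi_1$ described below.

For small $c_1$, the residual branches have $b$-Lipschitz Jacobians. They are $O(\varepsilon\sqrt k+\varepsilon\sqrt m)$-Lipschitz, and the gap is $O(m\sqrt k\,\varepsilon^2/b)$. For small $c_2,c_3$, the chain thus belongs to $\mathcal R$ whenever $m\ge1$ and $\varepsilon\sqrt k\le c_3$. Since $n/L\ge1/2$, the condition $d_m>1/2$ implies $\|\nabla F\|\ge2\varepsilon$. From now on, we describe queries in unscaled coordinates.

**Deterministic algorithms.** Take $k=1$. In layer $j+1$, multiply the term $g_th(w_t)$ by a coefficient $a_{t,j}\in[0,2]$, where $n^{-1}\sum_ja_{t,j}=1$. This preserves $\bar\varphi$ and Lemma 7.

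Divide the queries into $m$ stages of $\lfloor n/2\rfloor$ queries. At the end of stage $t$, set $a_{t,j}=0$ for the layers queried in that stage, and spread the total weight equally over the others. Choose column $t$ of $U$ orthogonal to the earlier columns and to all queries so far. Choose the last column orthogonal to the output as well.

A query in stage $t$ has $w_s=0$ for all $s\ge t$, and its layer has $a_{t,j}=0$. Its answer therefore depends only on choices made in earlier stages, so the construction is consistent. The output has $d_m=1$. This proves part 1.

**Randomized algorithms.** Take $k=n$, draw $U$ uniformly, and use the same stages. At the start of stage $t$, reveal all columns of the earlier blocks. On a query to layer $j+1$, also reveal column $(t,j)$. Simulate the algorithm, answering each query as if the unrevealed columns were zero.

Apply Lemma 6 with $\tau=1/5$ to the images under $\chi$ of the queries and the output. On its event, a query in stage $t$ has $d_s\ge2^{-1/2}-1/5>1/2$ for all $s\ge t$. Near that query, $\varphi_j$ depends on $U$ only through the revealed columns. Hence the simulated and real runs coincide, and the output has $d_m>1/2$.

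Averaging over $U$ gives a fixed instance on which $m\lfloor n/2\rfloor$ queries fail with probability at least $0.99$.

### D.3 Hiding information in the forward pass

Let $D\ge1$, let $M$ be a large constant, and let $\varrho=2MD\sqrt m$. Draw independent matrices $U$ and $U'$ with $m$ and $nm$ orthonormal columns. The state is $(x,y)$, and we write $w=U^\top\chi(x)$ and $v=U'^\top\chi(y)$. Set $\alpha_0=1$ and
$$\alpha_t=\theta(w_t/D),\qquad\ell_t=\theta\Big(\frac1n\sum_j\theta(\sqrt n\,v_{t,j})\Big),\qquad\Xi(s)=\int_0^s\theta(|s'|)\big(1-\theta(s'/(4D))\big)\,ds'.$$
Define $G_1(x)=(x,0)$ and
$$G_{j+1}(x,y)=\Big(x,\ y+n^{-1/2}\sum_{t=1}^m\alpha_{t-1}U'e_{t,j}\Big),$$
$$G_L(x,y)=\frac{Q(x)}{2D}-\sum_{t=1}^m\big[\Xi(w_t)+\ell_t(1+\tanh w_t)\big].$$

**Gap and gradient.** On the exact trajectory, $v_{t,j}=\alpha_{t-1}/\sqrt n$, so $\ell_t=\theta(\theta(\alpha_{t-1}))$. Since $\Xi\le2D$, the gap is $O(mD)$.

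We claim that $w_m<D/2$ implies $\|\nabla F(x)\|\ge1/2$. If $\|x\|\ge\varrho$, the first term of $G_L$ has gradient norm $M\sqrt m$, while the rest contributes $O(\sqrt m)$. Otherwise, take the first $t$ with $w_t<D/2$. Then $\ell_t=1$, and $\ell_{t+1}$, if present, is nondecreasing in $w_t$. The derivative of $F$ along column $t$ is therefore at most
$$\tfrac14-\Xi'(w_t)-\tanh'(w_t)\le\tfrac14-\tanh'(\tfrac12)<-\tfrac12 .$$

**Queries.** Use $m$ stages of $\lfloor n/4\rfloor$ queries. In stage $t$, reveal all columns of $U$ and $U'$ that belong to earlier stages. Reveal column $(t,j)$ of $U'$ when layer $j+1$ is queried. Simulate as before, and apply Lemma 6 to both matrices with $\tau=1/(5\sqrt n)$.

On the resulting event, $\alpha_s$, $\Xi(w_s)$ and $\ell_s$ vanish for all $s\ge t$ in a neighborhood of each query of stage $t$. For $\ell_t$, this holds because at most $n/4$ of its inner terms are nonzero. The answers thus depend only on the revealed columns, and the output has $w_m<D/2$. So $m\lfloor n/4\rfloor$ queries fail with probability at least $0.98$.

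**Scaling.** The layer $G_L$ is $O(1)$-smooth and $O(\sqrt m)$-Lipschitz, because its summands depend on separate blocks and have bounded derivatives. Each branch $f_{j+1}=L(G_{j+1}-\mathrm{id})$ is $O(\sqrt n/D)$-Lipschitz and has an $O(\sqrt n/D^2)$-Lipschitz Jacobian. Different layers write to orthogonal subspaces. Hence any product of consecutive Jacobians of the middle layers is within $O(1/D)$ of the identity.

Scale the states by $\rho=4\varepsilon/(c_1b)$ and the output by $c_1b\rho^2$, with $c_1$ small. The scaled chain has the following properties.

- The gradient bound is $2\varepsilon$, and the gap is $O(mD\varepsilon^2/b)$.
- The last layer is $b$-smooth and $O(\varepsilon\sqrt m)$-Lipschitz.
- Each branch is $O(\sqrt n/D)$-Lipschitz and has an $O(b\sqrt n/(D^2\varepsilon))$-Lipschitz Jacobian.

### D.4 Remaining steps toward Theorem 3

First take $m=D=1$ in D.3. The branches are then constant, so the chain lies in $\mathcal R$ and requires $\Omega(L)$ queries. This also covers every case below in which the choice of $m$ rounds to zero.

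For part 2 with $\varepsilon\sqrt n\le c_3$, the construction in D.2 gives $\Omega(\sqrt L\,b\Delta/\varepsilon^2)$. If $\varepsilon\sqrt n>c_3$, use D.3 with $D=C\sqrt n$ and $m=\lfloor c_4b\Delta/(D\varepsilon^2)\rfloor$, where $c_4$ is small. This chain lies in $\mathcal R$ and gives the same bound.

For part 3, use D.3 with $D=Cn^{1/4}\varepsilon^{-1/2}$ and the same formula for $m$. The branches have $b$-Lipschitz Jacobians, and every Jacobian product has norm at most $3$. The chain lies in $\mathcal G$ and requires $\Omega(nm)=\Omega(L^{3/4}b\Delta/\varepsilon^{3/2})$ queries. ∎
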